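\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\safe}{\mathrm{Safe}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Exact ordering of path-complete barrier functions]{On the Exact Ordering of Path-Complete Barrier Functions with Quadratic and Max-Polynomial Templates}
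\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper compares the graphs that underlie path-complete barrier functions for switched systems. Anand, Jungers, Zamani and Allg\"ower showed that one graph is at most as conservative as another, for all systems and all templates, exactly when a simulation relation exists. They left open the comparison for specific templates and system classes. We solve this problem for linear systems and quadratic barrier functions, with concentric balls as initial and safe sets. For graphs without sources or sinks, the ordering is equivalent to \emph{fractional} simulation, which a linear program decides in polynomial time. The corresponding statement for quadratic Lyapunov functions is known to be false. For each connected graph without sources or sinks, we construct a single linear system that is certified precisely by the graphs that do not fractionally simulate it. Its dimension is at most $14$ times the number of edges, which is optimal in the worst case up to a constant factor. It follows that every ranking of finitely many such graphs that is compatible with fractional simulation is realized by a linear system. Furthermore, for arbitrary graphs and unrestricted specifications, we determine the ordering for the template of maxima of $k$ polynomials of degree at most $d$, for all $d,k\ge1$. It is fractional simulation if $k=1$, and simulation, which is NP-complete to decide, if $k\geq2$.
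\end{abstract}

\maketitle

\section{Introduction}

Switched systems describe processes whose dynamics jump among finitely many operating modes~\cite{liberzon}. Such a system is safe if no switching sequence can steer it from a prescribed initial set into an unsafe set. Barrier functions~\cite{prajna} prove safety without computing trajectories. Once a class of candidate functions, called a \emph{template}, has been fixed, they can often be found by convex optimization.

A single function from a simple template is frequently not enough. \emph{Path-complete barrier functions}~\cite{anand_cdc,anand} therefore attach one function to each node of a labeled graph and one inequality to each edge. Many graphs give valid certificates, so the user needs to know when one of them is at least as good as another.

\textbf{Related Literature.} The graph formalism comes from stability analysis~\cite{ahmadi}. There, Philippe and Jungers~\cite{philippe_jungers} proved that the ordering for all systems and all templates is characterized by simulation. Philippe et al.~\cite[Theorem IV.4]{philippe} gave a linear program that decides when the Lyapunov functions of one graph can be obtained as positive combinations of those of another. Debauche, Della Rossa and Jungers introduced template-dependent lifts~\cite{debauche_lifts}. They characterized the ordering for all templates closed under minimum or maximum~\cite{debauche_minmax}, and, through the \emph{sum lift}, for all templates closed under addition~\cite{debauche_sum}. These characterizations quantify over a whole family of templates, so for one given template they only provide sufficient conditions. The difference is real: Jongeneel and Jungers~\cite[Corollary II.3]{jongeneel} showed that the sum lift does not characterize the ordering of quadratic Lyapunov functions for invertible linear systems. More recent work treats the automatic design of graphs~\cite{ninite_lift}, optimal control~\cite{ninite_control} and stochastic systems~\cite{abate}.

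For safety, the closest work is that of Anand, Jungers, Zamani and Allg\"ower~\cite{anand}. Their Theorem 5.3 states that simulation is necessary and sufficient for the ordering over all systems, specifications and templates. Necessity is proved with a finite template tailored to one of the graphs, and so it does not apply to the templates used in computations. In~\cite[Section 7]{anand}, the authors ask what happens for specific system classes and templates. They also report a pair of graphs that appeared to be ordered in their experiments, for reasons that they could not explain.

\textbf{Contributions.} First, we answer this question for the class of problems used in those experiments, in unrestricted dimension: linear systems, quadratic barrier functions, and concentric balls as initial and safe sets. For graphs without sources or sinks, the ordering is exactly \emph{fractional simulation} (Theorem~\ref{thm:order}), a normalized form of the conditions in~\cite{philippe,debauche_sum}. Sufficiency follows from the averaging argument of those papers. Our contribution is necessity, which holds with the template and the radii fixed in advance, although it fails for stability.

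Second, we show that the counterexample need not depend on both graphs. Each connected graph $\bar\G$ without sources or sinks has a linear \emph{benchmark system}, which a graph certifies if and only if it does not fractionally simulate $\bar\G$ (Theorem~\ref{thm:bench}). With these systems we describe, locally, all values that the certified safety bounds of finitely many such graphs can take simultaneously (Theorem~\ref{thm:rank}). The dimension of the benchmark is at most $14$ times the number of edges of $\bar\G$. We prove that the constant $14$ cannot be replaced by $1/8$, even if the system may depend on both graphs (Theorem~\ref{thm:dim}).

Third, for arbitrary graphs and unrestricted specifications, we determine the ordering for maxima of $k$ polynomials of degree at most $d$ (Theorem~\ref{thm:poly}). It is fractional simulation for $k=1$ and simulation for $k\ge2$. The second case strengthens~\cite[Theorem 5.3]{anand}: simulation is already necessary for one fixed template, such as maxima of two quadratics, and for linear dynamics.

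\textbf{Outline.} Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:frac} presents fractional simulation and its dual description. Section~\ref{sec:quad} contains the results on quadratic barrier functions, and Section~\ref{sec:poly} those on maxima of polynomials. Section~\ref{sec:cs} applies them to examples, including the unexplained pair of~\cite{anand}. Section~\ref{sec:concl} lists open questions.

\section{Notations and Problem Statement}\label{sec:prelim}

\subsection{Notations}
For symmetric matrices, $M\le N$ and $M<N$ mean that $N-M$ is positive semidefinite and positive definite, respectively, and $\langle M,N\rangle=\tr(MN)$. We write $\|\cdot\|$ for the Euclidean norm. For a finite set $\V$, $\Delta(\V)$ is the set of probability vectors on $\V$, and $\delta_v$ is the point mass at $v$. For $\mu\in\Delta(\V)$ and $\varphi:\V\to\R$, we put $\langle\mu,\varphi\rangle=\sum_v\mu(v)\varphi(v)$.

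A \emph{graph} $\G=(\V,\E)$ over the alphabet $\Sigma=\{1,\dots,m\}$ has a finite nonempty node set $\V$ and edges $\E\subseteq\V\times\Sigma\times\V$. The sets of edges entering and leaving $v$ are $\In(v)$ and $\Out(v)$. A graph is \emph{connected} if it is connected when directions are ignored. It is \emph{essential} if it has no source or sink, that is, if $\In(v)$ and $\Out(v)$ are nonempty for all $v$. It is \emph{path-complete} if every finite word over $\Sigma$ labels one of its paths. Every strongly connected path-complete graph is connected and essential.

\subsection{Problem Definition}
A switched system $S$ on $X\subseteq\R^n$ is given by maps $f_\sigma:X\to X$, $\sigma\in\Sigma$, and evolves as $x(t+1)=f_{\sigma(t)}(x(t))$. It is \emph{linear} if $f_\sigma(x)=A_\sigma x$, and then $X=\R^n$ unless stated otherwise. For disjoint sets $X_0,X_u\subseteq X$, the specification $\safe(X_0,X_u)$ requires that no trajectory starting in $X_0$ enters $X_u$.

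\begin{definition}[Graph-Based Barrier Function~\cite{anand}]
A graph $\G$ \emph{certifies} $S$ for $\safe(X_0,X_u)$ in a template $\mathcal B$ if there are functions $\B_v\in\mathcal B$, $v\in\V$, such that
\begin{align}
&\B_v(x)\le0 &&\forall x\in X_0,\ \forall v\in\V,\label{eq:b1}\\
&\B_v(x)>0 &&\forall x\in X_u,\ \forall v\in\V,\label{eq:b2}\\
&\B_{v'}(f_\sigma(x))\le\B_v(x) &&\forall x\in X,\ \forall(v,\sigma,v')\in\E.\label{eq:b3}
\end{align}
\end{definition}

If $\G$ is path-complete, such a certificate proves safety~\cite[Theorem 3.4]{anand}. Our comparison results do not need path-completeness, so we state them without it.

\begin{definition}[Ordering~\cite{anand}]
We write $\G\preceq_{\mathcal B}\bar\G$ if, for every system and specification, $\bar\G$ certifies the system in $\mathcal B$ whenever $\G$ does.
\end{definition}

\begin{problem}
For a given template $\mathcal B$, characterize $\preceq_{\mathcal B}$ and its restriction to linear systems in terms of the two graphs.
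\end{problem}

Let $\Q$ be the template of polynomials of degree at most two. For $0<r_0<r_u$, let $\safe(r_0,r_u)$ be the specification with $X_0=\{\|x\|\le r_0\}$ and $X_u=\{\|x\|\ge r_u\}$. For a linear system $S$, we define the \emph{certified gain} $\gamma_\G(S)\in[1,\infty]$ as the infimum of all $\gamma\ge1$ for which there are symmetric matrices $P_v$ with
\begin{equation}\label{eq:lmi}
I\le P_v\le\gamma^2I\quad\forall v\in\V,\qquad
A_\sigma^\top P_{v'}A_\sigma\le P_v\quad\forall(v,\sigma,v')\in\E.
\end{equation}

\begin{lemma}\label{lem:gain}
A graph $\G$ certifies a linear system $S$ for $\safe(r_0,r_u)$ in $\Q$ if and only if $\gamma_\G(S)<r_u/r_0$.
\end{lemma}

\begin{proof}
If~\eqref{eq:lmi} holds with $\gamma<r_u/r_0$, take $\B_v(x)=x^\top P_vx/(\gamma r_0)^2-1$.

Conversely, consider a certificate in $\Q$. Replacing $\B_v(x)$ by $\frac12(\B_v(x)+\B_v(-x))$ preserves \eqref{eq:b1}--\eqref{eq:b3}, so assume $\B_v(x)=x^\top M_vx-\kappa_v$. Condition~\eqref{eq:b1} gives $\kappa_v\ge0$ and $r_0^2M_v\le\kappa_vI$, and~\eqref{eq:b2} gives $r_u^2M_v>\kappa_vI$. Hence $\kappa_v>0$, and $P_v=M_v/\kappa_v$ satisfies $r_u^{-2}I<P_v\le r_0^{-2}I$. Taking $x=0$ and $\|x\|\to\infty$ in~\eqref{eq:b3} gives $\kappa_{v'}\ge\kappa_v$ and $A_\sigma^\top M_{v'}A_\sigma\le M_v$. Therefore $A_\sigma^\top P_{v'}A_\sigma\le M_v/\kappa_{v'}\le P_v$. Dividing all $P_v$ by the smallest of their eigenvalues yields~\eqref{eq:lmi} with $\gamma<r_u/r_0$.
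\end{proof}

\section{Fractional Simulation of Graphs}\label{sec:frac}

Let $\G=(\V,\E)$ and $\bar\G=(\bar\V,\bar\E)$ be graphs over $\Sigma$. As in~\cite{philippe_jungers,anand}, $\G$ \emph{simulates} $\bar\G$ if there is a map $R:\bar\V\to\V$ with $(R(\bar v),\sigma,R(\bar v'))\in\E$ for all $(\bar v,\sigma,\bar v')\in\bar\E$. The next definition replaces nodes by distributions of nodes.

\begin{definition}[Fractional Simulation]
We say that $\G$ \emph{fractionally simulates} $\bar\G$ if there are $\mu_{\bar v}\in\Delta(\V)$, $\bar v\in\bar\V$, with the following property. For each $e=(\bar v,\sigma,\bar v')\in\bar\E$ there are weights $\pi_e(v,v')\ge0$, vanishing unless $(v,\sigma,v')\in\E$, such that
\begin{equation}\label{eq:frac}
\sum_{v'}\pi_e(v,v')=\mu_{\bar v}(v)\quad\forall v,\qquad
\sum_{v}\pi_e(v,v')=\mu_{\bar v'}(v')\quad\forall v'.
\end{equation}
\end{definition}

This is a linear program of polynomial size, and simulations correspond to its solutions in which all $\mu_{\bar v}$ are point masses. The notion is not new. After clearing denominators it is simulation by a sum lift~\cite{debauche_lifts,debauche_sum}, and it is also the basic linear relaxation of the graph homomorphism problem~\cite{kun}. The following averaging argument is that of~\cite{philippe,debauche_lifts}.

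\begin{proposition}\label{prop:suff}
If $\G$ simulates $\bar\G$, then $\G\preceq_{\mathcal B}\bar\G$ for every template. If $\G$ fractionally simulates $\bar\G$, then $\G\preceq_{\mathcal B}\bar\G$ for every convex template, and $\gamma_{\bar\G}(S)\le\gamma_\G(S)$ for every linear system $S$.
\end{proposition}

\begin{proof}
Put $\bar\B_{\bar v}=\sum_v\mu_{\bar v}(v)\B_v$. In both cases this function belongs to $\mathcal B$, and it satisfies \eqref{eq:b1}--\eqref{eq:b2}. For an edge $e=(\bar v,\sigma,\bar v')$,
\[
\bar\B_{\bar v'}(f_\sigma(x))=\sum_{v,v'}\pi_e(v,v')\B_{v'}(f_\sigma(x))
\le\sum_{v,v'}\pi_e(v,v')\B_v(x)=\bar\B_{\bar v}(x).
\]
The same averaging applies to the matrices in~\eqref{eq:lmi}.
\end{proof}

Clearly, $\G$ fractionally simulates $\bar\G$ if and only if it fractionally simulates each connected component of $\bar\G$. When it does not, linear programming duality provides the data from which we will build counterexamples.

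\begin{lemma}\label{lem:dual}
Suppose that $\bar\G$ is connected and that $\G$ does not fractionally simulate it. Then there are functions $\varphi_e,\psi_e:\V\to\R$, $e\in\bar\E$, such that
\begin{align}
&\psi_e(v')<\varphi_e(v) &&\text{whenever $(v,\sigma,v')\in\E$ and $e$ has label $\sigma$},\label{eq:d1}\\
&\sum_{e\in\Out(\bar v)}\varphi_e(v)<\sum_{e\in\In(\bar v)}\psi_e(v) &&\text{for all }\bar v\in\bar\V,\ v\in\V.\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
By Gordan's theorem~\cite{schrijver}, a finite system of strict homogeneous linear inequalities is unsolvable only if a nontrivial nonnegative combination of its linear forms vanishes. Suppose that this happens for \eqref{eq:d1}--\eqref{eq:d2}, with multipliers $\pi_e(v,v')$ and $\mu_{\bar v}(v)$, respectively. The vanishing of the coefficients of $\varphi_e(v)$ and $\psi_e(v')$ is exactly~\eqref{eq:frac}. Thus, for every edge $e=(\bar v,\sigma,\bar v')$, the vectors $\mu_{\bar v}$, $\pi_e$ and $\mu_{\bar v'}$ have the same total mass. Since $\bar\G$ is connected, all these masses coincide, and they are nonzero. Normalizing gives a fractional simulation, a contradiction.
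\end{proof}

\section{Ordering of Quadratic Barrier Functions}\label{sec:quad}

We now state the main result. It shows that averaging is the only reason why one graph can always match another on linear systems with quadratic barrier functions.

\begin{theorem}[Ordering via Fractional Simulation]\label{thm:order}
Let $\G$ be a graph, let $\bar\G$ be an essential graph, and fix $0<r_0<r_u$. The following statements are equivalent:
\begin{enumerate}
\item $\G$ fractionally simulates $\bar\G$.
\item $\G\preceq_\Q\bar\G$.
\item $\gamma_{\bar\G}(S)\le\gamma_\G(S)$ for every linear system $S$.
\item Every linear system of dimension at most $14|\bar\E|$ that $\G$ certifies for $\safe(r_0,r_u)$ in $\Q$ is also certified by $\bar\G$.
\end{enumerate}
They can be decided in polynomial time. If they fail, then in some dimension $n\le14|\bar\E|$ the counterexamples to \textup{(4)} contain a nonempty open set of tuples $(A_1,\dots,A_m)$.
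\end{theorem}

The theorem follows from a stronger statement, in which one system serves for all graphs $\G$ at once.

\begin{theorem}[Benchmark System]\label{thm:bench}
Let $\bar\G$ be connected and essential. There are linear systems $S_\gamma$, $\gamma>1$, of a common dimension $n\le14|\bar\E|$ and depending continuously on $\gamma$, such that for every graph $\G$,
\[
\begin{cases}
\gamma_\G(S_\gamma)=\gamma&\text{if $\G$ fractionally simulates $\bar\G$},\\
\gamma_\G(S_\gamma)<\gamma&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The idea of the proof is as follows. Each edge $e$ of $\bar\G$ is represented by a unit vector $y_e$ that the dynamics send to a unit vector $z_e$. The vectors at each node satisfy a quadratic identity that prevents $\bar\G$ from certifying a gain below $\gamma$. We arrange them so that this identity is the only obstruction to prescribing a quadratic form on them. The functions of Lemma~\ref{lem:dual} can then be turned into a certificate for $\G$. We first give the construction, then study the two graphs in turn, and finally assemble the proofs.

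\subsection{Construction of the System}

The building block is a pair of subspaces in generic position, written in the normal form of Halmos~\cite{halmos} and equipped with Hadamard bases. Let $q$ be a power of two, and let $F\in\R^{q\times q}$ be an orthogonal matrix with entries $\pm q^{-1/2}$ (a normalized Sylvester--Hadamard matrix). Fix $0<\theta_1<\dots<\theta_q<\pi/4$, and put $\alpha_i=\cos\theta_i$, $\beta_i=\sin\theta_i$, $D_\alpha=\diag(\alpha_i)$ and $D_\beta=\diag(\beta_i)$. The matrices
\begin{equation}\label{eq:YZ}
Y=\begin{bmatrix}D_\alpha\\D_\beta\end{bmatrix}F,\qquad
Z=\begin{bmatrix}D_\beta\\D_\alpha\end{bmatrix}F
\end{equation}
each have orthonormal columns. We call the first $q$ coordinates of $\R^{2q}$ \emph{upper} and the last $q$ \emph{lower}.

\begin{lemma}\label{lem:block}
The following statements hold.
\begin{enumerate}
\item $YY^\top-ZZ^\top=\diag(D,-D)$, where $D=D_\alpha^2-D_\beta^2>0$.
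\item If $\Phi,\Psi\in\R^{q\times q}$ are diagonal and $\tr\Phi=\tr\Psi$, then there is a matrix $H=\left[\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right]$, with $N\in\R^{q\times q}$, such that $Y^\top HY=\Phi$ and $Z^\top HZ=\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1) follows from $FF^\top=I$ and $\alpha_i>\beta_i>0$. The equations in (2) read
\begin{align*}
\alpha_i\beta_jN_{ij}+\beta_i\alpha_jN_{ji}&=(F\Phi F^\top)_{ij},\\
\beta_i\alpha_jN_{ij}+\alpha_i\beta_jN_{ji}&=(F\Psi F^\top)_{ij},
\end{align*}
and by symmetry it suffices to consider $i\le j$. For $i<j$, they form a system in $(N_{ij},N_{ji})$ with determinant $\alpha_i^2\beta_j^2-\beta_i^2\alpha_j^2$, which is nonzero because $\theta_i\ne\theta_j$. For $i=j$, both left-hand sides equal $2\alpha_i\beta_iN_{ii}$. The right-hand sides equal $\tr\Phi/q$ and $\tr\Psi/q$, since every entry of $F$ has square $1/q$. These agree, so $N_{ii}$ can be chosen as well.
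\end{proof}

\begin{definition}[Benchmark Construction]\label{def:cons}
Let $\bar\G$ be connected and essential. For each node $\bar v$, let $q_{\bar v}$ be the least power of two that is at least $\max(|\In(\bar v)|,|\Out(\bar v)|)$. Give $\bar v$ its own block of $2q_{\bar v}$ coordinates, with matrices $Y_{\bar v},Z_{\bar v}$ as in~\eqref{eq:YZ}. We define a set of \emph{channels} $c$, each with a label $\sigma_c$ and two unit vectors $y_c,z_c$.
\begin{itemize}
\item Each edge $e=(\bar v,\sigma,\bar v')$ is a channel with label $\sigma$. Its vector $y_e$ is a column of $Y_{\bar v}$, and $z_e$ is a column of $Z_{\bar v'}$. No column is used twice.
\item Each remaining column of $Y_{\bar v}$ is the vector $y_c$ of an \emph{output channel} at $\bar v$. Its label is that of some edge leaving $\bar v$, and $z_c$ is the unit vector of a new lower coordinate.
\item Each remaining column of $Z_{\bar v}$ is the vector $z_c$ of an \emph{input channel} at $\bar v$. Its label is that of some edge entering $\bar v$, and $y_c$ is the unit vector of a new upper coordinate.
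\end{itemize}
Write $\R^n=U\oplus L$, where $U$ is spanned by all upper coordinates and $L$ by all lower ones. The system $S_\gamma$ has the matrices
\[
A_\sigma=T^{-1}\hat A_\sigma T,\qquad\text{where}\quad
\hat A_\sigma=\sum_{c:\ \sigma_c=\sigma}z_cy_c^\top,\quad T=\diag(\gamma I_U,I_L).
\]
\end{definition}

There are $\sum_{\bar v}q_{\bar v}-|\bar\E|$ output channels, and equally many input channels. Since $q_{\bar v}<2(|\In(\bar v)|+|\Out(\bar v)|)$, we have $\sum_{\bar v}q_{\bar v}<4|\bar\E|$, and thus
\[
n=4\sum_{\bar v}q_{\bar v}-2|\bar\E|\le14|\bar\E|.
\]
The vectors $y_c$ are orthonormal, and so are the vectors $z_c$. Hence $\hat A_{\sigma_c}y_c=z_c$, and $\hat A_\sigma^\top\hat A_\sigma$ is the orthogonal projection onto the span of $\{y_c:\sigma_c=\sigma\}$.

Substituting $P_v=T\hat P_vT$, the inequalities~\eqref{eq:lmi} for the system $S_\gamma$ and the value $\gamma$ become
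\begin{equation}\label{eq:hat}
Q_-\le\hat P_v\le Q_+,\qquad\hat A_\sigma^\top\hat P_{v'}\hat A_\sigma\le\hat P_v,
\end{equation}
where $Q_-=\diag(\gamma^{-2}I_U,I_L)$ and $Q_+=\diag(I_U,\gamma^2I_L)$. The choice $\hat P_v=I$ solves~\eqref{eq:hat} for any graph. Therefore
\begin{equation}\label{eq:upper}
\gamma_\G(S_\gamma)\le\gamma\qquad\text{for every graph }\G.
\end{equation}

\subsection{Admissibility of Graph-Based Barrier Functions}

We first show that $\bar\G$ cannot improve on~\eqref{eq:upper}.

\begin{proposition}\label{prop:fail}
Let $\rho\ge1$. Suppose that $Q_-\le\hat P_{\bar v}\le Q_+$ for all $\bar v\in\bar\V$, and that $\rho^2\hat A_\sigma^\top\hat P_{\bar v'}\hat A_\sigma\le\hat P_{\bar v}$ for all $(\bar v,\sigma,\bar v')\in\bar\E$. Then $\rho=1$, and $Q_-<\hat P_{\bar v}$ holds for no node $\bar v$.
\end{proposition}

\begin{proof}
For all nodes $\bar v$ and all unit vectors $u\in U$ and $l\in L$, we have
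\begin{equation}\label{eq:ul}
u^\top\hat P_{\bar v}u\le1\le l^\top\hat P_{\bar v}l,
\end{equation}
and the second inequality is strict if $Q_-<\hat P_{\bar v}$. Consider
\[
\Lambda=\sum_{\bar v}\big\langle\hat P_{\bar v},\,Y_{\bar v}Y_{\bar v}^\top-Z_{\bar v}Z_{\bar v}^\top\big\rangle.
\]
By Lemma~\ref{lem:block}(1), the term of $\bar v$ is a positive combination of differences $u^\top\hat P_{\bar v}u-l^\top\hat P_{\bar v}l$. Hence $\Lambda\le0$, and $\Lambda<0$ if $Q_-<\hat P_{\bar v}$ for some $\bar v$.

Now expand $\Lambda$ into columns and group these by channel. An edge $e=(\bar v,\sigma,\bar v')$ contributes
\[
y_e^\top\hat P_{\bar v}y_e-z_e^\top\hat P_{\bar v'}z_e\ge(\rho^2-1)\,z_e^\top\hat P_{\bar v'}z_e,
\]
which is nonnegative, and positive if $\rho>1$. An output channel $c$ at $\bar v$ contributes $y_c^\top\hat P_{\bar v}y_c$. There is an edge $(\bar v,\sigma_c,\bar v')$, and $z_c\in L$, so this is at least $z_c^\top\hat P_{\bar v'}z_c\ge1$ by~\eqref{eq:ul}. An input channel $c$ at $\bar v$ contributes $-z_c^\top\hat P_{\bar v}z_c$. There is an edge $(\bar v'',\sigma_c,\bar v)$, and $y_c\in U$, so this is at least $-y_c^\top\hat P_{\bar v''}y_c\ge-1$.

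Input and output channels are equal in number. Thus $\Lambda\ge0$, and $\Lambda>0$ if $\rho>1$. Comparing the two estimates proves both claims.
\end{proof}

Next, we construct a certificate for every graph that does not fractionally simulate $\bar\G$. We use Finsler's lemma in the following form: if $M\ge0$ and the symmetric matrix $N$ is positive definite on $\ker M$, then $M+\varepsilon N>0$ for all sufficiently small $\varepsilon>0$.

\begin{proposition}\label{prop:adm}
If $\G$ does not fractionally simulate $\bar\G$, then the inequalities~\eqref{eq:hat} for $\G$ have a solution for which all of them are strict.
\end{proposition}

\begin{proof}
Take $\varphi_e,\psi_e$ from Lemma~\ref{lem:dual}. Extend them to all channels by constants: $(\varphi_c,\psi_c)=(1,0)$ for output channels and $(\varphi_c,\psi_c)=(0,-1)$ for input channels. Then
\begin{equation}\label{eq:margin}
\varphi_c(v)-\psi_c(v')>0\qquad\text{for every channel $c$ and every }(v,\sigma_c,v')\in\E.
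\end{equation}
Let $\Phi_{\bar v}(v)$ be the diagonal matrix that lists the values $\varphi_c(v)$ of the channels using the columns of $Y_{\bar v}$, in the order of these columns. Define $\Psi_{\bar v}(v)$ in the same way from $\psi_c(v)$ and $Z_{\bar v}$. Multiplying all edge functions $\varphi_e,\psi_e$ by a large constant, we obtain from~\eqref{eq:d2} that $\tr\Phi_{\bar v}(v)\le\tr\Psi_{\bar v}(v)$ for all $\bar v$ and $v$. For each $\bar v$, choose one edge $e\in\Out(\bar v)$ and increase the values $\varphi_e(v)$ until equality holds. This does not affect the other nodes of $\bar\G$, and it preserves~\eqref{eq:margin}.

For each $v\in\V$, apply Lemma~\ref{lem:block}(2) in the block of every $\bar v$. Let $H_v$ be the direct sum of the resulting matrices, extended by zero on the new coordinates. The quadratic form of $H_v$ vanishes on $U$ and on $L$. Moreover, for all real numbers $t_c$,
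\begin{equation}\label{eq:diagonal}
\begin{aligned}
\Big(\sum_ct_cy_c\Big)^{\!\top}H_v\Big(\sum_ct_cy_c\Big)&=\sum_c\varphi_c(v)t_c^2,\\
\Big(\sum_ct_cz_c\Big)^{\!\top}H_v\Big(\sum_ct_cz_c\Big)&=\sum_c\psi_c(v)t_c^2.
\end{aligned}
\end{equation}
Choose $\eta>0$ such that all differences in~\eqref{eq:margin} are at least $3\eta$. Put
\[
\tilde H_v=H_v+\eta\diag(-I_U,I_L),\qquad\hat P_v=I+\varepsilon\tilde H_v.
\]
We check the three kinds of inequalities with Finsler's lemma.

The matrix $I-Q_-\ge0$ has kernel $L$, on which $\tilde H_v$ is positive definite. The matrix $Q_+-I\ge0$ has kernel $U$, on which $-\tilde H_v$ is positive definite. Hence $Q_-<\hat P_v<Q_+$ for small $\varepsilon>0$. For an edge $(v,\sigma,v')\in\E$, we have
\[
\hat P_v-\hat A_\sigma^\top\hat P_{v'}\hat A_\sigma
=(I-\hat A_\sigma^\top\hat A_\sigma)+\varepsilon\,(\tilde H_v-\hat A_\sigma^\top\tilde H_{v'}\hat A_\sigma).
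\]
The first term is positive semidefinite. Its kernel consists of the vectors $\xi=\sum_{\sigma_c=\sigma}t_cy_c$, for which $\hat A_\sigma\xi=\sum_{\sigma_c=\sigma}t_cz_c$. By~\eqref{eq:diagonal},
\[
\xi^\top(\tilde H_v-\hat A_\sigma^\top\tilde H_{v'}\hat A_\sigma)\xi
\ge\sum_{\sigma_c=\sigma}\big(\varphi_c(v)-\psi_c(v')-2\eta\big)t_c^2\ge\eta\|\xi\|^2.
\]
So the edge inequality is strict for small $\varepsilon>0$. There are finitely many inequalities, and one $\varepsilon$ serves for all of them.
\end{proof}

We are now ready to prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
Take $S_\gamma$ from Definition~\ref{def:cons}. If $\gamma_{\bar\G}(S_\gamma)<\gamma$, then multiplying a solution of~\eqref{eq:lmi} by a number slightly larger than one gives a solution of~\eqref{eq:hat} for $\bar\G$ with $Q_-<\hat P_{\bar v}$. This contradicts Proposition~\ref{prop:fail}. Hence $\gamma_{\bar\G}(S_\gamma)\ge\gamma$.

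If $\G$ fractionally simulates $\bar\G$, Proposition~\ref{prop:suff} and~\eqref{eq:upper} now give $\gamma_\G(S_\gamma)=\gamma$. Otherwise, Proposition~\ref{prop:adm} gives a strict solution of~\eqref{eq:lmi}, and so $\gamma_\G(S_\gamma)<\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Proposition~\ref{prop:suff}, (1) implies (2) and (3). Statement (2) implies (4) by definition, and (3) implies (4) by Lemma~\ref{lem:gain}. Statement (1) is a linear program, so it is decidable in polynomial time.

Suppose that (1) fails. Then $\G$ does not fractionally simulate some connected component $\bar\G_1$ of $\bar\G$, and this component is essential. Let $(A_\sigma)$ be its benchmark system for $\gamma=r_u/r_0$. By Proposition~\ref{prop:adm}, the inequalities~\eqref{eq:lmi} for $\G$ have a strict solution. It remains a strict solution near $(\rho A_\sigma)$, for some $\rho>1$ close to one. By Proposition~\ref{prop:fail}, the inequalities~\eqref{eq:lmi} for $\bar\G_1$, with the value $\gamma$, have no solution at $(\rho A_\sigma)$. The set of tuples at which they do have one is closed, because the unknowns range over a compact set. Thus $\gamma_\G<\gamma\le\gamma_{\bar\G_1}\le\gamma_{\bar\G}$ on a neighborhood of $(\rho A_\sigma)$. By Lemma~\ref{lem:gain}, every system in this neighborhood violates (4).
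\end{proof}

\begin{remark}
The assumption that $\bar\G$ is essential cannot simply be dropped. Let $\Sigma=\{1,2\}$, and let $\G$ have the nodes $1,2$ and the edges $(i,i,j)$ for $i,j\in\{1,2\}$. Obtain $\bar\G$ by adding a source $s$ with edges $(s,1,1)$ and $(s,2,1)$. The choice $P_s=\gamma^2I$ extends any solution of~\eqref{eq:lmi} from $\G$ to $\bar\G$, so (3) holds. However, (1) fails because no node of $\G$ has outgoing edges with both labels. The assumption costs little in practice: deleting a source or a sink preserves path-completeness and only removes inequalities.
\end{remark}

\subsection{Simultaneous Comparison of Several Graphs}

Pairwise comparisons might miss relations among three or more graphs. For instance, the success of two graphs could force the success of a third. The next result shows that there are no relations beyond the pairwise ones, for connected essential graphs and gains close to a common value.

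\begin{theorem}[Realization of Rankings]\label{thm:rank}
Let $\G_1,\dots,\G_p$ be connected essential graphs, and let $\gamma>1$. There is $\eta\in(0,\gamma-1)$ such that, for all $\gamma_1,\dots,\gamma_p\in(\gamma-\eta,\gamma+\eta)$, the following statements are equivalent:
\begin{enumerate}
\item Some linear system $S$ satisfies $\gamma_{\G_i}(S)=\gamma_i$ for all $i$.
\item $\gamma_j\le\gamma_i$ whenever $\G_i$ fractionally simulates $\G_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} shows that (1) implies (2). For the converse, let $S^j_t$, $t>1$, be the benchmark systems of $\G_j$. Suppose that $\G_i$ does not fractionally simulate $\G_j$. By Proposition~\ref{prop:adm}, the inequalities~\eqref{eq:lmi} for $\G_i$, $S^j_\gamma$ and $\gamma$ have a strict solution. By continuity, for small $\eta>0$ the same matrices show that
\[
\gamma_{\G_i}(S^j_t)\le\gamma-\eta\qquad\text{whenever }|t-\gamma|<\eta.
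\]
Choose one $\eta\in(0,\gamma-1)$ that works for all such pairs $(i,j)$.

Assume (2), and let $S$ be the block-diagonal sum of the systems $S^j_{\gamma_j}$. Then $\gamma_{\G_i}(S)=\max_j\gamma_{\G_i}(S^j_{\gamma_j})$, since solutions of~\eqref{eq:lmi} can be combined block by block and can be restricted to diagonal blocks. If $\G_i$ fractionally simulates $\G_j$, the $j$th term equals $\gamma_j\le\gamma_i$ by Theorem~\ref{thm:bench}, and for $j=i$ it equals $\gamma_i$. Every other term is at most $\gamma-\eta<\gamma_i$. Hence $\gamma_{\G_i}(S)=\gamma_i$.
\end{proof}

\subsection{Optimality of the Dimension}

Finally, we show that the dimension in Theorems~\ref{thm:order} and~\ref{thm:bench} has the right order. In particular, low-dimensional systems obey orderings that fail in general.

\begin{theorem}[Dimension Lower Bound]\label{thm:dim}
For every $\ell\ge1$ and $K=2^\ell$, there are strongly connected path-complete graphs $\G$ and $\bar\G$ over $\{1,2\}$, with $|\bar\E|=4K-2$, such that:
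\begin{enumerate}
\item $\G$ does not fractionally simulate $\bar\G$.
\item $\gamma_{\bar\G}(S)\le\gamma_\G(S)$ for every linear system $S$ of dimension $n\le K/2$, and in particular for $n\le|\bar\E|/8$.
\end{enumerate}
\end{theorem}

The proof uses the following lemma. Its trace estimate is of the kind used to bound the positive semidefinite rank of a matrix from below~\cite{lee}.

\begin{lemma}\label{lem:psd}
Let $M_1,\dots,M_K\in\R^{n\times n}$ be positive semidefinite, with $K\ge2n$. Then there is a probability vector $\lambda$ such that $2\lambda_jM_j\le\sum_i\lambda_iM_i$ for all $j$.
\end{lemma}

\begin{proof}
Suppose not. Consider the bilinear function $\sum_j\langle\sum_i\lambda_iM_i-2\lambda_jM_j,W_j\rangle$, where $\lambda$ is a probability vector and the matrices $W_j\ge0$ satisfy $\sum_j\tr W_j=1$. Its minimum over $(W_j)$ is negative for every $\lambda$. Both domains are compact and convex, so the minimax theorem gives $(W_j)$ such that, with $W=\sum_jW_j$,
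\[
\langle M_i,W\rangle<2\langle M_i,W_i\rangle\qquad\text{for all }i.
\]
Let $C$ be the pseudoinverse of $W^{1/2}$. The range of $W_i$ lies in that of $W$, so
\[
\langle M_i,W_i\rangle=\langle W^{1/2}M_iW^{1/2},\,CW_iC\rangle\le\langle M_i,W\rangle\tr(CW_iC).
\]
The two inequalities force $\tr(CW_iC)>1/2$. Summing over $i$ gives $K/2<\tr(CWC)\le n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The nodes of $\bar\G$ are the words over $\{1,2\}$ of length at most $\ell$, including the empty word $o$. Its edges are $(\tau u,\tau,u)$ for letters $\tau$ and words $u$ of length less than $\ell$, and $(o,\sigma,j)$ for letters $\sigma$ and words $j$ of length $\ell$. There are $4K-2$ edges. Every word of length $\ell+1$ labels a closed path at $o$, so $\bar\G$ is path-complete. It is also strongly connected.

For each word $i$ of length $\ell$, the graph $\G$ has three nodes $a_i,b_i,c_i$, and two nodes $u_i^0,u_i^1$ for every word $u$ of length less than $\ell$. Its edges are:
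\begin{itemize}
\item $((\tau u)^t_i,\tau,u^t_i)$ for $t\in\{0,1\}$ and words $\tau u$ of length less than $\ell$;
\item $(a_i,\tau,u_i^1)$ and $(b_i,\tau,u_i^0)$ for words $\tau u\ne i$ of length $\ell$;
\item $(c_i,\tau,u_i^0)$ and $(c_i,\tau,u_i^1)$ for $\tau u=i$;
\item $(o_i^0,1,a_i)$, $(o_i^0,1,c_i)$, $(o_i^1,1,a_i)$ and $(o_i^1,1,b_i)$;
\item an edge with label $2$ from every $o_i^t$ to every $a_{i'}$, $b_{i'}$ and $c_{i'}$.
\end{itemize}
This graph is strongly connected. For fixed $i$ and $t$, every word of length $\ell+1$ labels a path from $\{o_i^0,o_i^1\}$ to $o_i^t$. Concatenating such paths backwards shows that $\G$ is path-complete.

To prove (1), suppose that a fractional simulation exists, and let $\Omega$ be the support of $\mu_o$. By~\eqref{eq:frac}, from every node of $\Omega$, each word of length $\ell+1$ labels a path that ends in $\Omega$. The nodes $c_i$, and the nodes $u_i^t$ with $u\ne o$, have only one outgoing label, so they are not in $\Omega$. No path from $a_i$ or $b_i$ has label $i$, so these nodes are not in $\Omega$. For the same reason, no path from $o_i^1$ has label $1i$, so $o_i^1\notin\Omega$. Finally, for a word $j\ne i$ of length $\ell$, every path from $o_i^0$ with label $1j$ ends at $o_i^1$, so $o_i^0\notin\Omega$. Thus $\Omega$ is empty, which is impossible.

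To prove (2), let $(P_v)$ solve~\eqref{eq:lmi} for $\G$, and put $M_i=P_{o_i^0}-A_1^\top P_{a_i}A_1\ge0$. For each $i$, assign matrices to the nodes of $\bar\G$ by
\[
P^{(i)}_u=\begin{cases}
\frac12(P_{u_i^0}+P_{u_i^1})&\text{if $u$ has length less than $\ell$},\\
\frac12(P_{a_i}+P_{b_i})&\text{if $u$ has length $\ell$ and $u\ne i$},\\
P_{c_i}&\text{if }u=i.
\end{cases}
\]
By averaging, these matrices satisfy the bounds in~\eqref{eq:lmi} and the inequalities of all edges of $\bar\G$ that are not of the form $(o,1,j)$. For the remaining edges,
\[
P^{(i)}_o-A_1^\top P^{(i)}_jA_1\ge\begin{cases}\ \ \frac12M_i&\text{if }j\ne i,\\-\frac12M_i&\text{if }j=i.\end{cases}
\]
The first case follows from the edge $(o_i^1,1,b_i)$. The second follows from $A_1^\top P_{c_i}A_1\le P_{o_i^0}$ and $P_{o_i^1}\ge A_1^\top P_{a_i}A_1=P_{o_i^0}-M_i$.

Take $\lambda$ from Lemma~\ref{lem:psd} and put $\bar P_u=\sum_i\lambda_iP^{(i)}_u$. Then
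\[
\bar P_o-A_1^\top\bar P_jA_1\ge\frac12\Big(\sum_i\lambda_iM_i-2\lambda_jM_j\Big)\ge0.
\]
Hence $(\bar P_u)$ solves~\eqref{eq:lmi} for $\bar\G$ with the same value of $\gamma$.
\end{proof}

\section{Ordering of Max-Polynomial Barrier Functions}\label{sec:poly}

We now let the specification vary and consider richer templates. For integers $d,k\ge1$, let $\mathcal B_{d,k}$ consist of the functions $\max(h_1,\dots,h_k)$, where the $h_i$ are polynomials of degree at most $d$. This family includes the polynomial templates ($k=1$), the polyhedral ones ($d=1$) and maxima of quadratics ($d=2$). No assumption on the graphs is needed in this section.

\begin{theorem}[Ordering for Maxima of Polynomials]\label{thm:poly}
Let $\G$ and $\bar\G$ be graphs over $\Sigma$, and let $d\ge1$.
\begin{enumerate}
\item $\G\preceq_{\mathcal B_{d,1}}\bar\G$ if and only if $\G$ fractionally simulates $\bar\G$.
\item For every $k\ge2$, $\G\preceq_{\mathcal B_{d,k}}\bar\G$ if and only if $\G$ simulates $\bar\G$.
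\end{enumerate}
When the ordering fails, there is a counterexample with linear dynamics, a compact set $X_0$ and a closed set $X_u$. Its state set is $\R^n$ if $d$ is even, and the nonnegative orthant if $d$ is odd.
\end{theorem}

As in~\cite[Lemma 5.4]{anand}, we encode inequalities between nodes in nilpotent $2\times2$ blocks. In that paper, the functions available to $\bar\G$ are restricted by the choice of the template. Here the template is given, and the new step is to obtain such a restriction from the specification.

\subsection{Construction of System and Specification}

A \emph{test} is a triple $(\sigma,\varphi,\psi)$, with $\sigma\in\Sigma$ and $\varphi,\psi:\V\to(0,\infty)$, such that $\psi(v')\le\varphi(v)$ for all $(v,\sigma,v')\in\E$. Fix finitely many tests $(\sigma_c,\varphi_c,\psi_c)$. The state $x$ has two coordinates $a_c,b_c$ for each test, and two coordinates $w_{v,j},s_{v,j}$ for each $v\in\V$ and $j\in\{1,\dots,k\}$. With $X$ as in Theorem~\ref{thm:poly}, the $d$th power of every coordinate is nonnegative on $X$.

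The matrix $A_\sigma$ copies $a_c$ into the coordinate $b_c$ for each test with $\sigma_c=\sigma$, and sets all other coordinates to zero. Define
\begin{gather*}
p_v=\sum_c\big(\varphi_c(v)a_c^d+\psi_c(v)b_c^d\big),\qquad
g_{v,j}=p_v+w_{v,j}^d+s_{v,j}^d-1,\qquad\B_v=\max_jg_{v,j},\\
X_0=\{x\in X:\max_v\B_v(x)\le0\},\qquad X_u^\varepsilon=\{x\in X:\min_v\B_v(x)\ge\varepsilon\}.
\end{gather*}
The set $X_0$ is compact, and $X_u^\varepsilon$ is closed and nonempty. For $(v,\sigma,v')\in\E$ and $x\in X$,
\[
\B_{v'}(A_\sigma x)=\sum_{\sigma_c=\sigma}\psi_c(v')a_c^d-1\le p_v-1\le\B_v(x).
\]
So $\G$ certifies this system for $\safe(X_0,X_u^\varepsilon)$ in $\mathcal B_{d,k}$, for every $\varepsilon>0$.

\subsection{Rigidity of the Barrier Functions}

The next lemma describes the functions of the template that separate the two sets in the limit $\varepsilon\to0$.

\begin{lemma}\label{lem:rigid}
Let $h_1,\dots,h_k$ be nonzero polynomials of degree at most $d$. Suppose that $\max_ih_i\le0$ on $X_0$, and that $\max_ih_i\ge0$ on $X_u^\varepsilon$ for every $\varepsilon>0$. Then, after reordering,
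\[
h_j=\lambda_j\sum_v\mu(v)g_{v,j},\qquad j=1,\dots,k,
\]
for some $\lambda_j>0$ and $\mu\in\Delta(\V)$. If $k\ge2$, then $\mu$ is a point mass.
\end{lemma}

\begin{proof}
Each $g_{v,j}+1$ is homogeneous of degree $d$. Hence, if $x\in X$ and $\min_v\B_v(x)=0$, then for every $t>1$ the point $tx$ lies in some $X_u^\varepsilon$. By continuity,
\begin{equation}\label{eq:zero}
\max_ih_i(x)=0\qquad\text{whenever $x\in X$ and $\B_v(x)=0$ for all }v.
\end{equation}

Fix $j$. Let all coordinates other than $w_{v,j}$, $v\in\V$, range over a small interval $(0,\eta)$, and set $w_{v,j}=(1-p_v-s_{v,j}^d)^{1/d}$. This is an analytic parametrization, by an open cube, of a set $\Gamma\subseteq X$. On $\Gamma$ we have $g_{v,j}=0$, and $g_{v,j'}<0$ for $j'\ne j$. By~\eqref{eq:zero}, the product $h_1\cdots h_k$ vanishes on $\Gamma$. By analyticity, one factor $h$ vanishes on all of $\Gamma$.

Let $\kappa_{v,j}$ be the coefficient of $w_{v,j}^d$ in $h$, and put $r=h-\sum_v\kappa_{v,j}g_{v,j}$. Then $r$ vanishes on $\Gamma$ and has degree less than $d$ in each $w_{v,j}$. We claim that $r=0$. Fix in $(0,\eta)$ all coordinates other than the pairs $(w_{v,j},s_{v,j})$, $v\in\V$. The corresponding section of $\Gamma$ is a product of arcs of the curves $w^d+s^d=t_v$, where $t_v=1-p_v>0$. The polynomial $w^d+s^d-t_v$ is irreducible, by Eisenstein's criterion at a simple root of $s^d-t_v$. By B\'ezout's theorem, it divides every polynomial in $(w,s)$ that vanishes on the arc. So restriction to the arc is injective on polynomials of degree less than $d$ in $w$. A tensor product of injective linear maps is injective, and thus $r$ vanishes identically for the fixed values. These range over an open set, which proves the claim.

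We have found, for each $j$, one of the polynomials $h_i$ of the form $\sum_v\kappa_{v,j}g_{v,j}$. These $k$ polynomials are nonzero and involve different variables $w_{v,j}$, so they are distinct. After reordering, $h_j=\sum_v\kappa_{v,j}g_{v,j}$ for all $j$. Consider the point with $w_{u,j}=1$ for all $u\ne v$ and all other coordinates zero. It lies in $X_0$, and $h_j=-\kappa_{v,j}$ there. Hence $\kappa_{v,j}\ge0$, which completes the proof for $k=1$.

Let $k\ge2$, and suppose that the supports of the vectors $(\kappa_{v,j})_v$ are not all equal to one singleton. Then we can choose nodes $v_1,\dots,v_k$, not all equal, with $\kappa_{v_j,j}>0$. For each $v$, choose an index $\chi(v)$ with $v_{\chi(v)}\ne v$. Let $x$ have $w_{v,\chi(v)}=1$ for all $v$, and all other coordinates zero. Then $\B_v(x)=0$ for all $v$. Since $\chi(v_j)\ne j$,
\[
h_j(x)=-\sum_{v:\ \chi(v)\ne j}\kappa_{v,j}\le-\kappa_{v_j,j}<0\qquad\text{for every }j.
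\]
This contradicts~\eqref{eq:zero}.
\end{proof}

\begin{proposition}\label{prop:tests}
Suppose that $\bar\G$ certifies the system above for $\safe(X_0,X_u^\varepsilon)$ in $\mathcal B_{d,k}$, for every $\varepsilon>0$. Then there are $\mu_{\bar v}\in\Delta(\V)$, which are point masses if $k\ge2$, such that
\begin{equation}\label{eq:tests}
\langle\mu_{\bar v'},\psi_c\rangle\le\langle\mu_{\bar v},\varphi_c\rangle
\qquad\text{for every test $c$ and every }(\bar v,\sigma_c,\bar v')\in\bar\E.
\end{equation}
\end{proposition}

\begin{proof}
For each integer $\nu\ge1$, take a certificate $\bar\B_{\bar v}^\nu=\max_ih^\nu_{\bar v,i}$ for $\varepsilon=1/\nu$. At each node some piece is nonzero, by~\eqref{eq:b2}. Replace every zero piece by a copy of a nonzero one, and scale all pieces by positive factors to have unit coefficient norm. These operations do not change the sets $\{\bar\B^\nu_{\bar v}\le0\}$. So \eqref{eq:b1}--\eqref{eq:b2} still hold, as does the following consequence of~\eqref{eq:b3}, for every edge $(\bar v,\sigma,\bar v')$:
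\begin{equation}\label{eq:sign}
\bar\B^\nu_{\bar v}(x)\le0\ \Longrightarrow\ \bar\B^\nu_{\bar v'}(A_\sigma x)\le0.
\end{equation}
Along a subsequence, all pieces converge to nonzero polynomials $h_{\bar v,i}$. At each node, these satisfy the assumptions of Lemma~\ref{lem:rigid}, which provides $\mu_{\bar v}$.

Fix a test $c$ and an edge $(\bar v,\sigma_c,\bar v')$. Let $x$ have $a_c=t\ge0$ and all other coordinates zero. Each $h_{\bar v,i}(x)$ is a positive multiple of $\langle\mu_{\bar v},\varphi_c\rangle t^d-1$, and each $h_{\bar v',i}(A_{\sigma_c}x)$ is a positive multiple of $\langle\mu_{\bar v'},\psi_c\rangle t^d-1$. If $\langle\mu_{\bar v},\varphi_c\rangle t^d<1$, then $\bar\B^\nu_{\bar v}(x)<0$ for large $\nu$ in the subsequence. Passing to the limit in~\eqref{eq:sign} gives $\langle\mu_{\bar v'},\psi_c\rangle t^d\le1$. As this holds for every such $t$, we obtain~\eqref{eq:tests}.
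\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Sufficiency follows from Proposition~\ref{prop:suff}, since $\mathcal B_{d,1}$ is convex. For necessity, it is enough to find tests for which~\eqref{eq:tests} has no solution of the required kind. Proposition~\ref{prop:tests} then gives an $\varepsilon>0$ for which $\G$ certifies the system and $\bar\G$ does not.

Let $k=1$, and suppose that $\G$ does not fractionally simulate $\bar\G$. Apply Lemma~\ref{lem:dual} to a connected component that is not fractionally simulated. For a large constant $C$, each edge $e$ of this component gives a test $(\sigma,\varphi_e+C,\psi_e+C)$, where $\sigma$ is the label of $e$. Suppose that~\eqref{eq:tests} holds. Applying each test to its own edge and summing over the component gives
\[
\sum_{\bar v}\Big\langle\mu_{\bar v},\sum_{e\in\Out(\bar v)}\varphi_e-\sum_{e\in\In(\bar v)}\psi_e\Big\rangle\ge0,
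\]
which contradicts~\eqref{eq:d2}.

Let $k\ge2$, and suppose that $\G$ does not simulate $\bar\G$. Use one test for each pair $(v,\sigma)\in\V\times\Sigma$. Its function $\varphi$ equals $1$ at $v$ and $2$ elsewhere. Its function $\psi$ equals $1$ at the nodes $v'$ with $(v,\sigma,v')\in\E$ and $2$ elsewhere. Suppose that~\eqref{eq:tests} holds with $\mu_{\bar v}=\delta_{R(\bar v)}$. For an edge $(\bar v,\sigma,\bar v')$, the test of $(R(\bar v),\sigma)$ gives $\psi(R(\bar v'))\le1$, that is, $(R(\bar v),\sigma,R(\bar v'))\in\E$. So $R$ is a simulation, a contradiction.
\end{proof}

\begin{corollary}
For fixed $d$ and $k$, deciding $\G\preceq_{\mathcal B_{d,k}}\bar\G$ takes polynomial time if $k=1$. It is NP-complete if $k\ge2$, even for strongly connected path-complete graphs.
\end{corollary}

\begin{proof}
Fractional simulation is a linear program, and a simulation can be verified in polynomial time. Given a connected undirected graph with at least one edge, replace each edge by edges in both directions with all labels. The result is strongly connected and path-complete. It is simulated by the graph obtained in this way from a triangle if and only if the original graph is $3$-colorable, and $3$-colorability is NP-complete.
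\end{proof}

\section{Case Studies}\label{sec:cs}

Throughout this section, $\Sigma=\{1,2\}$. The primal and dual De Bruijn graphs $\G_{\mathrm p}$ and $\G_{\mathrm d}$ have the nodes $1,2$, and the edges $(i,j,j)$ and $(i,i,j)$, respectively, for $i,j\in\{1,2\}$.

\subsection{Dependence on the Template}
Let $\G$ have the nodes $o,b_1,b_2$, and the edges $(o,\sigma,b_\tau)$ and $(b_\tau,\tau,o)$ for all $\sigma,\tau\in\Sigma$. This graph is path-complete and has no loop, so it does not simulate $\G_{\mathrm d}$. It does fractionally simulate $\G_{\mathrm d}$: take $\mu_i=\frac12(\delta_o+\delta_{b_i})$, and for the edge $(i,i,j)$ put weight $\frac12$ on each of $(o,i,b_j)$ and $(b_i,i,o)$. By Theorem~\ref{thm:poly}, $\G_{\mathrm d}$ is never worse than $\G$ for polynomials of any fixed degree. For maxima of two quadratics, there is a linear system on which it is worse.

\subsection{Safety Versus Stability}
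For invertible linear systems, $\G_{\mathrm p}$ and $\G_{\mathrm d}$ admit quadratic Lyapunov functions on exactly the same systems~\cite[Section II]{jongeneel}. The proof composes the functions with the dynamics, an operation that does not preserve \eqref{eq:b1}--\eqref{eq:b2}.

For safety, the two graphs are incomparable. Every node of $\G_{\mathrm p}$ has both outgoing labels, while no node of $\G_{\mathrm d}$ does. Every node of $\G_{\mathrm d}$ has both incoming labels, while no node of $\G_{\mathrm p}$ does. Hence neither graph fractionally simulates the other. Their benchmark systems have dimension $8$, since $q_{\bar v}=2$ and there are no input or output channels. By the proof of Theorem~\ref{thm:order}, for any $r_0<r_u$, each graph certifies an open set of $8$-dimensional systems for $\safe(r_0,r_u)$ in $\Q$ that the other does not. These open sets contain invertible systems.

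\subsection{The Unexplained Pair of Anand et al.}
In~\cite[Sections 6.3 and 7]{anand}, a two-node graph $\G$ is compared with a three-node graph $\G'$ on random linear systems in $\R^3$, with quadratic barrier functions and the specification $\safe(2,3)$. The graph $\G'$ appeared to dominate $\G$. We show that it does not do so in all dimensions, assuming that $\G'$ is path-complete, as that comparison presupposes.

We only use facts stated in the text of~\cite{anand}. The graph $\G$ is path-complete, has the nodes $v_1,v_2$, and has no edge with label $1$ leaving $v_2$. Hence $(v_1,1,v_1)\in\E$. Deleting $(v_2,2,v_1)$ destroys path-completeness, so $(v_1,2,v_1)\notin\E$. The graph $\G'$ arises from a graph that $\G$ simulates via $\bar v_1,\bar v_3\mapsto v_1$ and $\bar v_2\mapsto v_2$, by replacing $(\bar v_3,1,\bar v_2)$ and $(\bar v_2,2,\bar v_3)$ with $(\bar v_2,1,\bar v_3)$ and $(\bar v_3,2,\bar v_2)$. Consequently, in $\G'$, every edge with label $2$ has $\bar v_2$ as an endpoint, and none enters $\bar v_3$. The only edge with label $1$ leaving $\bar v_2$ goes to $\bar v_3$.

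Let $\G''$ be the subgraph of $\G'$ formed by the edges that lie on cycles. It is essential and contains the two new edges. By path-completeness, it also contains a cycle labeled only by $1$ and a cycle labeled only by $2$. Suppose that $\G$ fractionally simulates $\G''$. The two new edges force $\mu_{\bar v_2}=\delta_{v_1}$ and then $\mu_{\bar v_3}=\delta_{v_2}$. The cycle labeled by $2$ avoids $\bar v_3$, and it cannot be a loop at $\bar v_2$ since $(v_1,2,v_1)\notin\E$. So it contains $(\bar v_1,2,\bar v_2)$, which forces $\mu_{\bar v_1}=\delta_{v_2}$. Then no edge of $\G''$ with label $1$ leaves $\bar v_1$ or $\bar v_3$, and there is no cycle labeled by $1$. This is a contradiction.

By Theorem~\ref{thm:order}, there is an open set of linear systems that $\G$ certifies for $\safe(2,3)$ in $\Q$ and that $\G''$, hence $\G'$, does not. This argument does not decide whether such systems exist in dimension three.

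\section{Conclusion and Discussion}\label{sec:concl}

We have determined the ordering of path-complete barrier functions for several standard templates. For linear systems, quadratic functions and concentric balls, the ordering of essential graphs is decided by a linear program. Each connected essential graph has one benchmark system, whose dimension has optimal order in the worst case, that witnesses all failed comparisons with it. For unrestricted specifications, the same linear program governs polynomials of every fixed degree, whereas maxima of a fixed number $k\ge2$ of polynomials require a simulation.

Some questions remain open. Theorem~\ref{thm:dim} shows that additional orderings hold in each fixed dimension, and we do not have a combinatorial description of them. The specifications in Section~\ref{sec:poly} are built from the graphs, and we do not know whether concentric balls suffice for $d>2$ or $k>1$. Finally, Theorem~\ref{thm:rank} is local. It would be useful to know how large the ratio between the certified gains of two given graphs can become.

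\end{document}
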